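\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Shape of the Continuation Function Suffices:\\
A Forward Simulation Method for Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation methods for stochastic optimal control often exploit a known shape of the continuation function, such as monotonicity. Their guarantees usually need more than the shape: a simulator that can be started anywhere, a sampling distribution that covers all policies, or a function class preserved by the Bellman operator. We give an algorithm that needs none of these. It only runs paths forward from the initial state. If the true continuation functions lie close to a finite class $\G$, it solves a $T$-period problem to accuracy $\epsilon$ with $\widetilde O(T^4d\log|\G|/\epsilon^2)$ paths. Here $d$ is the \emph{envelope dimension}, the largest number of members of $\G$ that can each exceed all the others at some point by a margin of order $\epsilon/T$. For every shape class closed under maxima we prove an upper bound quadratic in the envelope dimension, and a lower bound linear in it that also applies to backward simulation. This dimension therefore decides which such shapes make control tractable. In particular, if the continuation functions are monotone on a line of $S$ points, the problem can be solved in time polynomial in $T$, $1/\epsilon$, $\log S$ and the number of actions, whatever the transition law.
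\end{abstract}

\section{Introduction}

Dynamic programming reduces a discrete-time stochastic control problem to the computation of its continuation functions, that is, the conditional expectations in the Bellman equation. The Least-Squares Monte Carlo (LSMC) method of \citet{Carriere}, \citet{LS} and \citet{TVR} estimates them by regression on simulated states. When actions influence the state, one must decide how to produce those states. Control randomization \citep{KLP} draws actions from a preset distribution and simulates forward, at the risk of missing the region that an optimal policy visits.

\citet{SW} responded with two proposals. They start the simulator directly from artificial post-action values, which they call backward simulation, and they constrain the regression by a known shape of the continuation function. In their insurance application this shape is monotonicity in the account value. Their error bound contains a factor exponential in the horizon and rests on eigenvalue conditions for the artificial distribution. Their work raises a basic question. Suppose that the shape of the \emph{true} continuation functions is all that one knows. Is the problem then tractable, and is backward simulation needed to make it so?

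Existing results do not settle this, even for monotonicity. The work on monotone dynamic programs assumes that the Bellman operator maps \emph{every} increasing function to an increasing one. Under that assumption \citet{JP} prove asymptotic convergence when every state is visited infinitely often. \citet{HKLOS}, \citet{Halman} and \citet{AH} obtain approximation schemes that query the model at states of their choice. General polynomial bounds for regression methods combine a similar closure property with a covering distribution \citep{MS} or with a small eluder dimension \citep{RVR,JLM,LWGJS}.

The hypothesis that only the true continuation functions belong to a given class is called \emph{realizability} in reinforcement learning. It is known to suffice for deterministic systems with small eluder dimension \citep{WVR}, for functions that are nearly constant on the cells of a small known partition \citep{DVZ}, and under a coverage condition when the simulator can be reset \citep{MFR}. It does not suffice for linear classes, where exponentially many samples may be needed \citep{WAS,WSG}. None of these positive results covers increasing functions on $S$ points at a cost polynomial in $\log S$. That class has eluder dimension of order $S$ \citep{LKFS}, and a partition that is accurate for all its members has $S$ cells.

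This paper makes three contributions. Firstly, we introduce the envelope dimension of a function class and prove that realizability suffices whenever this dimension and the logarithm of the size of the class are small (Theorem~\ref{thm:main}). The algorithm uses forward paths only. The number of paths does not otherwise depend on the numbers of states and actions. Secondly, we show that a small envelope dimension is also necessary for every shape class closed under maxima, such as the increasing, the convex and the Lipschitz functions (Theorem~\ref{thm:char}). The lower bound holds for all simulation schemes, so forward and backward simulation are polynomial for exactly the same such classes. Thirdly, for monotone continuation functions we obtain a polynomial-time algorithm in which the number of post-action values, or a Lipschitz constant, enters only through its logarithm (Theorem~\ref{thm:mono}). To our knowledge this is the first such guarantee for forward simulation that does not assume monotone dynamics.

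Several ingredients come from elsewhere. Representing value functions as maxima of basis functions is the max-plus idea of \citet{FM}. Acting on an upper quantile recalls \citet{KCG}. Our weight update is of the ``sleeping experts'' type \citep{FSSW,BM}, and the doubling between rounds follows \citet{Littlestone} and \citet{Clarkson}. The envelope dimension is a one-sided relative of the star number of \citet{HY}, and Lemma~\ref{lem:mass} resembles the bounds on disagreement coefficients there and in \citet{FRSX}. The new step is a way to correct underestimates that the algorithm cannot recognize as such.

Section~\ref{sec:frame} sets up the model and describes the obstacles. Section~\ref{sec:main} presents the algorithm and the general theorems, Section~\ref{sec:app} applies them to monotone continuation functions, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

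\section{Basic Framework and Motivations}\label{sec:frame}

\subsection{Stochastic Optimal Control Model}

We use the post-action formulation of \citet{SW}. The process starts from a fixed state $X_0$. At time $t\in\{0,\dots,T-1\}$ the decision maker chooses $a_t$ from a finite nonempty set $A_t(X_t)$ and receives $f_t(X_t,a_t)$. The state then moves according to
\[
k_t=K_t(X_t,a_t)\in\K,\qquad X_{t+1}=H_t(k_t,Z_{t+1}),
\]
where $k_t$ is the \emph{post-action value} and the innovations $Z_1,\dots,Z_T$ are independent. A terminal reward $f_T(X_T)$ is paid at the end. Discounting is absorbed into the rewards. The state spaces, which may depend on $t$, and the set $\K$ are arbitrary measurable spaces. All functions are measurable, and ties between actions are broken in a fixed order.

The value functions and the \emph{continuation functions} are given by $V_T=f_T$ and
\begin{equation}\label{eq:bellman}
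C_t(k)=\E\big[V_{t+1}(H_t(k,Z_{t+1}))\big],\qquad
V_t(x)=\max_{a\in A_t(x)}\big[f_t(x,a)+C_t(K_t(x,a))\big].
\end{equation}
Write $v(\pi)$ for the expected total reward of a possibly randomized policy $\pi$. We call $\pi$ \emph{$\epsilon$-optimal} if $v(\pi)\ge V_0(X_0)-\epsilon$. The following assumption fixes the scale.

\begin{assumption}\label{ass:scale}
$|f_t|\le1$ and $0\le V_t\le1$ for $t=0,\dots,T$.
\end{assumption}

The maps $A_t$, $f_t$ and $K_t$ are known. The law of $X_{t+1}$ given $k_t$ is available only through simulation.

\begin{remark}
Unknown random rewards are covered: store the latest reward in the state and let the next $f_t$ pay it. If the post-action value is the pair formed by the original state and the action, then $C_t$ is the optimal $Q$-function. The framework thus contains episodic reinforcement learning.
\end{remark}

\subsection{A Tour Through Simulation Schemes}

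A \emph{simulation scheme} repeatedly selects a time $t$ and a point $k\in\K$, in any adaptive manner, and observes a fresh draw of $H_t(k,Z_{t+1})$. Backward simulation is an example. A \emph{forward scheme} can only run complete paths from $X_0$, choosing actions as it goes. It cannot return to an earlier state, so it also applies to a real system or to a simulator whose internal state cannot be set.

\subsubsection{Challenges}

Suppose that $\K=\{1,\dots,S\}$, that $S$ is exponentially large, and that each $C_t$ is known to be increasing. A forward scheme meets three obstacles.

\begin{description}
\item[(I) No covering distribution.] Two actions per period can lead to $2^T$ different post-action values, each reached with certainty by some policy. No sampling distribution gives appreciable mass to all of them.

\item[(II) The regression targets have no shape.] The transition law at each $k$ can be replaced by any other law with the same mean of $V_{t+1}$ without changing $C_t$. Once $V_{t+1}$ is replaced by an estimate, its conditional expectation need not be monotone.

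\item[(III) Safe extrapolation is slow.] Learning that $C_t(k)$ is low says nothing about the points above $k$. An optimistic policy may therefore try $k=1,2,3,\dots$ in turn. Bolder extrapolation can underestimate $C_t$. The policy then avoids the affected points, so the error goes unnoticed, and it produces false evidence about $C_{t-1}$.
\end{description}

\subsubsection{Motivations}

These obstacles lead to three questions, which Theorems~\ref{thm:main}--\ref{thm:mono} address in turn.
\begin{description}
\item[(Q1)] \emph{Can a forward scheme succeed with information on the true continuation functions only?}
\item[(Q2)] \emph{Which shapes make the problem tractable, and does backward simulation enlarge the list?}
\item[(Q3)] \emph{Can monotonicity alone be exploited in polynomial time?}
\end{description}

\section{Main Results}\label{sec:main}

\subsection{Max-Plus Sieves and the Envelope Dimension}

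Let $\G$ be a finite nonempty family of functions from $\K$ to $[0,1]$, and let $0<\eta\le1/4$. We combine members of $\G$ by taking maxima, with the convention that an empty maximum is zero.

\begin{assumption}\label{ass:real}
There is an integer $J\ge1$ such that for each $t<T$ some unknown subfamily $\G_t^*\subseteq\G$ with at most $J$ members satisfies
\[
\sup_{k\in\K}\Big|C_t(k)-\max_{g\in\G_t^*}g(k)\Big|\le\eta .
\]
\end{assumption}

For $J=1$ this says that each $C_t$ is within $\eta$ of a member of $\G$. A larger $J$ permits a much smaller family, which matters for computation.

\begin{defn}[Envelope Dimension]
For a nonempty family $\F$ of real functions on $\K$, $\env(\F,\eta)$ is the supremum of the integers $n$ for which there are $g_1,\dots,g_n\in\F$ and $k_1,\dots,k_n\in\K$ with
\begin{equation}\label{eq:env}
g_i(k_i)\ge g_j(k_i)+\eta\qquad\text{for all } i\ne j .
\end{equation}
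\end{defn}

\begin{example}[Increasing functions]\label{ex:mono}
Let $\F$ consist of the increasing functions from a totally ordered set to $[0,1]$. If $n\ge2$ and $k_1<\dots<k_n$ satisfy \eqref{eq:env}, then $g_1(k_1)\ge\eta$ and $g_{i+1}(k_{i+1})\ge g_i(k_{i+1})+\eta\ge g_i(k_i)+\eta$. Hence $\env(\F,\eta)\le\lfloor1/\eta\rfloor$, however large the set is. The functions $i\eta\,\I\{k\ge k_i\}$ attain this bound when there are enough points. On $w$ unrelated chains of that length the dimension is $w\lfloor1/\eta\rfloor$.
\end{example}

\begin{example}[Convex functions]
Let $\F$ consist of the convex $1$-Lipschitz functions on $\R^r$, restricted to the unit ball. If $z_i$ is a subgradient of $g_i$ at $k_i$, then \eqref{eq:env} gives $\langle z_i-z_j,k_i-k_j\rangle\ge2\eta$. The points $k_i+z_i$ are therefore $\sqrt{8\eta}$-separated in a ball of radius $2$, and $\env(\F,\eta)\le(1+\sqrt{2/\eta})^r$.
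\end{example}

\begin{example}[Linear functions]
There are exponentially many unit vectors $k_i\in\R^r$ with pairwise inner products at most $1/2$. The functions $(1+\langle k_i,\cdot\rangle)/2$ satisfy \eqref{eq:env} with $\eta=1/4$. Linear classes thus have exponential envelope dimension, in agreement with the lower bound of \citet{WAS}.
\end{example}

\subsection{A Forward Simulation and Promotion Algorithm}

\subsubsection{The algorithm}

Fix an upper bound $d\ge\env(\G,\eta)$ and a failure probability $\alpha\in(0,1)$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
R=\big\lceil2TJ\log_2(2|\G|)\big\rceil,\qquad
\ell=4+\log\frac{R(TJ+2)}{\alpha},\\
\gamma=\frac1{12TJd},\qquad \lambda=\frac\eta\ell,\qquad
M=\Big\lceil\frac1{\lambda\gamma\eta}\Big\rceil .
\end{gathered}
\end{equation}
The Forward Simulation and Promotion (FSP) algorithm runs $R$ rounds of $M$ paths. For each $t<T$ it keeps a probability vector $p_t$ on $\G$, which changes between rounds, and positive working weights $\mu_t$, which change after every path. For $B\subseteq\G$ we write $p_t(B)$ and $\mu_t(B)$ for total weights.

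\begin{enumerate}
\item \textbf{Initiation.} Let every $p_t$ be uniform. Perform Steps 2 and 3 a total of $R$ times.

\item \textbf{Forward simulation.} Set $\mu_t=p_t$ for all $t$ and clear all flags. Repeat the following $M$ times.
\begin{enumerate}
\item[2.1] \textbf{Estimation.} Define
\begin{equation}\label{eq:quant}
\widehat C_t(k)=\max\big\{u\in[0,1]:\ \mu_t\{g:g(k)\ge u\}\ge\gamma\big\},
\end{equation}
with $\widehat C_t\equiv0$ if $\mu_t(\G)<\gamma$.

\item[2.2] \textbf{Simulation.} Run one path from $X_0$, choosing $a_t$ to maximize $f_t(X_t,a)+\widehat C_t(K_t(X_t,a))$. Put
\[
U_t=f_t(X_t,a_t)+\widehat C_t(k_t)+2\eta\quad(t<T),\qquad U_T=f_T(X_T),
\]
and let $Y_t$ be the point of $[0,1]$ nearest to $U_t$.

\item[2.3] \textbf{Flagging.} For each $t<T$, flag $g$ at time $t$ if $g(k)>\widehat C_t(k)+\eta$ for some $k=K_t(X_t,a)$ with $a\in A_t(X_t)$.

\item[2.4] \textbf{Updating.} For each $t<T$ with $\mu_t(\G)\ge\gamma$, let $B_t=\{g:g(k_t)\ge\widehat C_t(k_t)\}$. Multiply the weights of all $g\in B_t$ simultaneously by
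\begin{equation}\label{eq:upd}
1+\frac{\lambda\gamma}{\mu_t(B_t)}\Big(Y_{t+1}+2\eta-\widehat C_t(k_t)\Big).
\end{equation}
The weights $\mu_t$ are not normalized.
\end{enumerate}

\item \textbf{Promotion.} Call $g$ \emph{promoted at time $t$} if it was flagged at time $t$ in this round and $\mu_t(g)\ge p_t(g)/2$ held at the start of each of the $M$ paths. Double $p_t(g)$ for every promoted $g$, and normalize $p_t$.

\item \textbf{Output.} Select the round whose paths have the largest average total reward, and return this average $\widehat V$. Return also the policy $\widehat\pi$ that picks one of the $M$ policies of that round uniformly at random and follows it.
\end{enumerate}

Since $\mu_t(B_t)\ge\gamma$ in Step 2.4, the factor \eqref{eq:upd} is at least $1-\lambda>0$.

\subsubsection{Discussions}

\begin{enumerate}
\item The estimate \eqref{eq:quant} disregards the most optimistic functions, up to total weight $\gamma$. Each disappointment is then charged to functions of total weight at least $\gamma$, so the slow search in (III) cannot occur. The price is that the true function may be among those disregarded.

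\item A promoted function was disregarded at some point but never discredited. The envelope dimension bounds the total weight of such functions. Doubling them all therefore costs the others very little.

\item An underestimate at time $t$ can wrongly discredit true functions at earlier times. This does no lasting harm, because the working weights are discarded after each round. At the \emph{last} time at which a member of $\G_t^*$ is flagged, the responses $Y_{t+1}$ are still optimistic, so that member is promoted. A failed round thus makes progress although the algorithm does not know that it failed.

\item No control is randomized, and one path serves all $T$ time steps. The analysis of the weights takes conditional expectations of the true $V_{t+1}$ only, which is how it avoids (II).
\end{enumerate}

\subsection{Convergence Analysis of the FSP Algorithm}

\begin{theorem}[FSP Algorithm Error]\label{thm:main}
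Suppose Assumptions~\ref{ass:scale} and~\ref{ass:real} hold and $d\ge\env(\G,\eta)$. The FSP algorithm simulates
\[
RM\le\frac{72\,T^2J^2\,d\,\ell\,\log_2(2|\G|)}{\eta^2}
\]
paths. With probability at least $1-\alpha$,
\[
\big|\widehat V-V_0(X_0)\big|\le5T\eta\qquad\text{and}\qquad v(\widehat\pi)\ge V_0(X_0)-6T\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Below, $\widetilde O$ hides factors polynomial in the logarithms of $1/\alpha$ and of the displayed bound. With $J=1$ and $\eta=\epsilon/(6T)$, accuracy $\epsilon$ costs
\[
\widetilde O\big(T^4\,d\,\log(2|\G|)/\epsilon^2\big)
\]
paths. This has the form of the known bounds under Bellman closure, with the envelope dimension in place of the eluder dimension and without the closure assumption. The sieve approximation error $\eta$ is amplified only linearly in $T$.

\subsection{Forward Simulation versus Backward Simulation}

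\begin{defn}[Shape Class]
A set $\F$ of real functions on $\K$ is a \emph{shape class} if it contains the constants and is closed under pairwise maxima and under the maps $g\mapsto ag+b$ with $a\in[0,1]$ and $b\in\R$. We write $\F_1$ for its members with values in $[0,1]$, and $d_\F(\eta)=\env(\F_1,\eta)$.
\end{defn}

Examples are the functions increasing in a given partial order, the convex functions, the coordinatewise convex functions, the $L$-Lipschitz functions for a given metric, and all intersections of these classes. The concave functions are not an example: Theorem~\ref{thm:main} applies to them, but the lower bound below does not.

\begin{theorem}[Complexity of a Shape Class]\label{thm:char}
Let $\F$ be a shape class on a set $\K$ of $S$ points, and let $0<\epsilon\le1/8$. Consider all $T$-period models that satisfy Assumption~\ref{ass:scale} and have $C_t\in\F$ for every $t$.
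\begin{description}
\item[(i)] A forward scheme returns an $\epsilon$-optimal policy and estimates $V_0(X_0)$ within $\epsilon$, with probability at least $1-\alpha$, from
\[
\widetilde O\bigg(\frac{T^4}{\epsilon^2}\;d_\F\Big(\frac{\epsilon}{24T}\Big)^2\log^2(2S)\bigg)\quad\text{paths.}
\]
\item[(ii)] Suppose $d_\F(16\epsilon/T)\ge8$. If a simulation scheme makes at most $Q$ draws at each time step and returns an $\epsilon$-optimal policy with probability at least $2/3$ in every such model, then
\[
Q\ge\frac{c\,T^2}{\epsilon^2\log(2S)}\;d_\F\Big(\frac{16\epsilon}{T}\Big),
\]
where $c>0$ is an absolute constant. For estimating $V_0(X_0)$ within $\epsilon$, the same holds with $T$ in place of $T^2$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:char}. For any family of shape classes, the theorem makes the following statements equivalent:
\begin{itemize}
\item some simulation scheme needs only a number of draws polynomial in $T$, $1/\epsilon$ and $\log S$;
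\item some forward scheme does;
\item $d_\F(\eta)$ is bounded by a polynomial in $1/\eta$ and $\log S$.
\end{itemize}
When $d_\F(\eta)$ grows like a power of $1/\eta$, the saving that backward simulation can offer in finding a policy is at most quadratic, up to logarithms.

\section{Application: Monotone Continuation Functions}\label{sec:app}

\subsection{Model Setup}

Let $s_1,\dots,s_w:\K\to\{0,1,\dots,S\}$ be known indices. We consider continuation functions close to
\begin{equation}\label{eq:index}
k\longmapsto\max_{1\le i\le w}h_{t,i}\big(s_i(k)\big),
\end{equation}
where the $h_{t,i}$ are unknown nondecreasing functions into $[0,1]$ with $h_{t,i}(0)=0$.

The main case is that $\K$ is a disjoint union of $w$ chains, or regimes, and $C_t$ increases along each. Then $s_i(k)$ is the position of $k$ in chain $i$, and it is zero off that chain. By Dilworth's theorem this covers increasing functions on any partial order with $S$ points and no antichain of more than $w$ points. The form \eqref{eq:index} also allows a high-dimensional $k$ that is valued by the best of $w$ attributes.

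\subsection{An FSP Algorithm for the Monotone Problem}

Put $n=\lceil6T/\epsilon\rceil$ and $\eta=1/n$, and take the step functions
\begin{equation}\label{eq:steps}
g_{i,j,\theta}(k)=j\eta\,\I\{s_i(k)\ge\theta\},\qquad 1\le i\le w,\quad1\le j\le n,\quad1\le\theta\le S .
\end{equation}
Although there are $wnS$ of them, their weights are piecewise constant in $\theta$ and can be stored compactly.

\begin{theorem}[Monotone Continuation Functions]\label{thm:mono}
Let $0<\epsilon\le1$ and suppose Assumption~\ref{ass:scale} holds. Suppose each $C_t$ is within $\epsilon/(14T)$ in the supremum norm of a function of the form \eqref{eq:index}. Then the FSP algorithm returns an $\epsilon$-optimal policy and estimates $V_0(X_0)$ within $\epsilon$, with probability at least $1-\alpha$, in each of the following versions.
\begin{description}
\item[(i)] With $\G$ the family \eqref{eq:steps}, it uses $\widetilde O(w^3T^7\epsilon^{-5}\log(2S))$ paths. If no state has more than $N$ actions, the number of arithmetic operations and function evaluations is polynomial in $w$, $T$, $N$, $1/\epsilon$, $\log S$ and $\log(1/\alpha)$.
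\item[(ii)] With $\G$ the family of all maxima of functions \eqref{eq:steps}, it uses $\widetilde O(w^2T^6\epsilon^{-4}\log(2S))$ paths.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:mono}. For comparison, Theorem~\ref{thm:char}(ii) and Example~\ref{ex:mono} give a lower bound of order $wT^3\epsilon^{-3}/\log(2wS)$ for finding a policy, when $\epsilon$ is small and the chains are long.

If $C_t$ is increasing and $L$-Lipschitz on an interval $[0,b]$, rounding the argument gives an index with $S=O(1+LbT/\epsilon)$. The rounding is applied only inside the basis functions, and the dynamics are left unchanged. The cost depends on $L$ and $b$ only through $\log(2+Lb)$, so it remains polynomial when either is exponential in $T$.

\subsection{Equity-Linked Insurance Products}

In the variable annuity of \citet{SW}, the post-action value consists of the account value after withdrawal and the date of the first withdrawal. The continuation function increases in the former for each value of the latter. Suppose the account is capped and recorded to $q$ binary digits, and the payoffs are scaled to satisfy Assumption~\ref{ass:scale}. Then Theorem~\ref{thm:mono} applies with $w\le T$ and $\log_2S\le q$.

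The same bound holds for every variant of the contract whose continuation value increases with the account. The payoffs may jump at barriers, and the fund returns need no density. The fund may also take more risk when the account is larger, so that a larger account does not lead to a stochastically larger one at the next date.

\section{Conclusion}\label{sec:concl}

Information on the true continuation functions is enough to solve a stochastic control problem by forward simulation, provided that the class describing them has small envelope dimension and moderate logarithmic size. For shape classes closed under maxima a small envelope dimension is also necessary, even with backward simulation. Monotonicity along a few chains meets the condition and leads to a polynomial-time algorithm.

The results concern worst-case complexity, and we have not tested the algorithm numerically. Two questions remain open. The upper bound of Theorem~\ref{thm:char} is quadratic in the envelope dimension and the lower bound is linear. The square can be avoided for some classes, for instance by aggregating states in the Lipschitz case \citep{DVZ}, and we do not know whether it is ever needed. We also do not know whether the factor $\log S$ can be removed from Theorem~\ref{thm:mono}.

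\appendix
\numberwithin{equation}{section}
\section{Proofs of Statements}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection{Preliminary lemmas}

Within a round, a superscript $(m)$ refers to the $m$-th path, and $\mu_t^{(m)}$ denotes the weights at its start. We call time $t<T$ \emph{clean} in a round if no member of $\G_t^*$ is flagged at time $t$ during that round. Time $T$ is always clean. The first three lemmas hold for every realization of the paths.

\begin{lemma}\label{lem:opt}
If time $t$ is clean in a round, then $V_t(X_t)\le Y_t\le U_t$ on every path of the round.
\end{lemma}

\begin{proof}
Let $t<T$ and $k=K_t(X_t,a)$ with $a\in A_t(X_t)$. No member of $\G_t^*$ is flagged and $\widehat C_t\ge0$, so Assumption~\ref{ass:real} gives
\[
C_t(k)\le\max_{g\in\G_t^*}g(k)+\eta\le\widehat C_t(k)+2\eta .
\]
Adding $f_t(X_t,a)$ and maximizing over $a$ yields $V_t(X_t)\le U_t$. For $t=T$ this is an equality. Since $V_t(X_t)\in[0,1]$, we have $U_t\ge0$ and $Y_t=\min\{1,U_t\}\ge V_t(X_t)$.
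\end{proof}

\begin{lemma}\label{lem:cal}
In every round and for every $t<T$,
\[
\sum_{m=1}^M\Big(\widehat C_t^{(m)}\big(k_t^{(m)}\big)-Y_{t+1}^{(m)}\Big)\le3\eta M .
\]
\end{lemma}

\begin{proof}
Put $\Delta_m=Y_{t+1}^{(m)}+2\eta-\widehat C_t^{(m)}(k_t^{(m)})$. If the weights at time $t$ are updated after path $m$, then by \eqref{eq:upd} their total changes by exactly $\lambda\gamma\Delta_m$. The total starts at $1$ and stays positive. The sum of $\Delta_m$ over these paths is therefore at least $-1/(\lambda\gamma)\ge-\eta M$. On every other path $\widehat C_t^{(m)}\equiv0$, and so $\Delta_m\ge0$. Thus $\sum_{m=1}^M\Delta_m\ge-\eta M$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:mass}
In every round and for every $t<T$, the set $P$ of functions promoted at time $t$ satisfies $p_t(P)\le4\gamma d$, where $p_t$ is the vector at the start of the round.
\end{lemma}

\begin{proof}
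Each $g\in P$ was flagged. Choose a path $m(g)$ and a point $z_g\in\K$ such that
\[
g(z_g)>u_g+\eta,\qquad u_g:=\widehat C_t^{(m(g))}(z_g).
\]
The set $\{g':g'(z_g)>u_g\}$ has $\mu_t^{(m(g))}$-weight less than $\gamma$. Otherwise the smallest value of $g'(z_g)$ on this finite set would be admissible in \eqref{eq:quant} and larger than $u_g$.

Form a directed graph on $P$ with an edge $g\to g'$ whenever $g'(z_g)>u_g$. Every vertex has a loop. Every $g'\in P$ satisfies $p_t(g')\le2\mu_t^{(m)}(g')$ for all $m$. Hence the out-neighbors of any vertex have total $p_t$-weight less than $2\gamma$.

Let $P'\subseteq P$ be nonempty. For $g\in P'$ let $\mathrm{in}(g)$ and $\mathrm{out}(g)$ be the $p_t$-weights of its in-neighbors and its out-neighbors in $P'$. Summing $p_t(g)p_t(g')$ over the edges inside $P'$ in two ways gives
\[
\sum_{g\in P'}p_t(g)\,\mathrm{in}(g)=\sum_{g\in P'}p_t(g)\,\mathrm{out}(g)<2\gamma\,p_t(P').
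\]
So some $g\in P'$ has $\mathrm{in}(g)<2\gamma$, and then $\mathrm{in}(g)+\mathrm{out}(g)<4\gamma$.

Starting from $P'=P$, select such a vertex, delete it together with its in- and out-neighbors, and repeat until nothing is left. If $g_1,\dots,g_n$ are selected, then $p_t(P)\le4\gamma n$. No edge joins two different selected vertices, so
\[
g_j(z_{g_i})\le u_{g_i}<g_i(z_{g_i})-\eta\qquad(i\ne j).
\]
Therefore $n\le\env(\G,\eta)\le d$.
\end{proof}

The last lemma shows that a member of $\G_t^*$ keeps its weight when the next time step is clean.

\begin{lemma}\label{lem:surv}
Fix a round, a time $t<T$ and $g\in\G_t^*$. Outside an event of probability at most $e^{-\ell}$ the following holds: if time $t+1$ is clean in this round, then $\mu_t^{(m)}(g)\ge p_t(g)/2$ for all $m\le M$.
\end{lemma}

\begin{proof}
Let $\omega_m=\gamma/\mu_t^{(m)}(B_t^{(m)})$ if the weights at time $t$ are updated after path $m$ and $g\in B_t^{(m)}$. Let $\omega_m=0$ otherwise. Then $0\le\omega_m\le1$, and $\omega_m$ is determined by the history up to the choice of $k_t^{(m)}$. Conditionally on that history,
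\[
\xi_m=V_{t+1}\big(X_{t+1}^{(m)}\big)-C_t\big(k_t^{(m)}\big)
\]
has mean zero by \eqref{eq:bellman}, and it lies in an interval of length one. Hoeffding's lemma bounds the conditional mean of $e^{-4\eta\omega_m\xi_m}$ by $e^{2\eta^2\omega_m^2}\le e^{2\eta^2\omega_m}$. With
\[
\Sigma_m=\sum_{j\le m}\omega_j\big(\xi_j+\eta/2\big),
\]
the process $e^{-4\eta\Sigma_m}$ is thus a nonnegative supermartingale starting at $1$. By the maximal inequality, outside an event of probability at most $e^{-\ell}$,
\begin{equation}\label{eq:ville}
\Sigma_m\ge-\frac{\ell}{4\eta}\qquad\text{for all }m\le M .
\end{equation}
Nothing so far has been conditioned on cleanliness.

Now suppose that \eqref{eq:ville} holds and time $t+1$ is clean. If $\omega_m>0$, then
\[
\widehat C_t^{(m)}\big(k_t^{(m)}\big)\le g\big(k_t^{(m)}\big)\le C_t\big(k_t^{(m)}\big)+\eta .
\]
Lemma~\ref{lem:opt} gives $Y_{t+1}^{(m)}\ge V_{t+1}(X_{t+1}^{(m)})$. Path $m$ therefore multiplies the weight of $g$ by at least $1+x_m$, where $x_m=\lambda\omega_m(\xi_m+\eta)$. This is also true when $\omega_m=0$.

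Since $|\xi_m+\eta|\le5/4$ and $\lambda\le\eta/4$, we have $|x_m|\le1/2$ and $x_m^2\le2\lambda^2\omega_m\le\lambda\omega_m\eta/2$. Hence
\[
\log(1+x_m)\ge x_m-x_m^2\ge\lambda\omega_m\big(\xi_m+\eta/2\big).
\]
Summing over paths and using \eqref{eq:ville},
\[
\log\frac{\mu_t^{(m)}(g)}{p_t(g)}\ge\lambda\Sigma_{m-1}\ge-\frac{\lambda\ell}{4\eta}=-\frac14>-\log2 .\qedhere
\]
\end{proof}

\subsubsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:par}, $R\le3TJ\log_2(2|\G|)$ and $M\le24TJd\ell/\eta^2$. This gives the bound on the number of paths.

\emph{The good event.} Let $G_r$ be the average total reward in round $r$, and let $\pi_r$ be the uniform mixture of its $M$ policies. The total reward of a path lies in $[-T,T+1]$, an interval of length at most $3T$. Its conditional mean given the earlier paths is the value of the policy being run. Since $M\eta^2\ge12\ell$, the Azuma--Hoeffding inequality gives
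\[
\p\big(|G_r-v(\pi_r)|>T\eta\big)\le2e^{-2M\eta^2/9}\le2e^{-\ell}.
\]
There are at most $TJ$ pairs $(t,g)$ with $g\in\G_t^*$. So with probability at least $1-R(TJ+2)e^{-\ell}\ge1-\alpha$, the conclusion of Lemma~\ref{lem:surv} holds for all rounds and all these pairs, and $|G_r-v(\pi_r)|\le T\eta$ for all $r$. We work on this event.

\emph{Some round is clean at all times.} Consider a round in which some time is not clean, and let $t$ be the largest such time. Some $g\in\G_t^*$ is flagged at time $t$, and time $t+1$ is clean. By Lemma~\ref{lem:surv}, $g$ is promoted at time $t$.

By Lemma~\ref{lem:mass}, each normalization in Step 3 divides by at most $1+4\gamma d=1+1/(3TJ)$. Suppose $g$ is promoted at time $t$ in $b$ of the rounds. Its final weight $p_t(g)$ is at most one, so
\[
\frac{2^b}{|\G|}\le\Big(1+\frac1{3TJ}\Big)^R,\qquad\text{and hence}\qquad b\le\log_2|\G|+\frac{R}{2TJ}.
\]
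Summing over the pairs $(t,g)$ with $g\in\G_t^*$, the number of rounds with a time that is not clean is at most $TJ\log_2|\G|+R/2<R$.

\emph{A clean round earns nearly the optimal value.} Let round $r$ be clean at all times. The definition of $U_t$, Lemma~\ref{lem:cal} and the inequality $Y_{t+1}\le U_{t+1}$ of Lemma~\ref{lem:opt} give
\[
\frac1M\sum_{m=1}^MU_t^{(m)}\le\frac1M\sum_{m=1}^M\Big(f_t\big(X_t^{(m)},a_t^{(m)}\big)+U_{t+1}^{(m)}\Big)+5\eta\qquad(t<T).
\]
Sum over $t$, and use $U_0^{(m)}\ge V_0(X_0)$ and $U_T^{(m)}=f_T(X_T^{(m)})$. This yields $G_r\ge V_0(X_0)-5T\eta$. The algorithm selects the round with the largest average, so
\[
V_0(X_0)-5T\eta\le\widehat V\le v(\widehat\pi)+T\eta\le V_0(X_0)+T\eta .
\]
Both error bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}\label{app:char}

\subsubsection{Preliminary lemmas}

Let $\operatorname{fat}(\F,\rho)$ be the largest $n$ for which there are points $k_1,\dots,k_n$ and levels $u_1,\dots,u_n$ with the following property. For every $I\subseteq\{1,\dots,n\}$, some $g\in\F$ has $g(k_i)\ge u_i+\rho$ for $i\in I$ and $g(k_i)\le u_i-\rho$ for $i\notin I$. Taking $I$ to be the singletons shows that
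\begin{equation}\label{eq:fat}
\operatorname{fat}(\F,\rho)\le\env(\F,2\rho).
\end{equation}
We use the covering bound of \citet{ABCH} in the following form.

\begin{lemma}[\citealp{ABCH}]\label{lem:cover}
There is an absolute constant $c_1$ such that, for $0<\rho<1$, every class $\F$ of $[0,1]$-valued functions on $S$ points can be covered by at most
\[
\exp\Big(c_1\big(1+\operatorname{fat}(\F,\rho/4)\big)\log^2(2S/\rho)\Big)
\]
balls of radius $\rho$ in the supremum norm.
\end{lemma}

The next lemma turns a configuration \eqref{eq:env} into functions that are hard to tell apart at every point of $\K$.

\begin{lemma}\label{lem:hard}
Let $\F$ be a shape class on $S$ points, let $d=d_\F(\eta)\ge2$ and put $L=\lceil\log_2(4S)\rceil$. There are a set $I\subseteq\{1,\dots,d\}$ with $|I|\ge d/2$, points $z_j$ for $j\in I$, and functions $h_i\in\F_1$ for $i\in I\cup\{0\}$ such that
\begin{align}
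h_i(z_j)&=h_0(z_j)+\eta\,\I\{i=j\}&&(i,j\in I),\label{eq:h1}\\
\sum_{i\in I}\big(h_i(k)-h_0(k)\big)^2&\le L\eta^2&&(k\in\K).\label{eq:h2}
\end{align}
\end{lemma}

\begin{proof}
Take $g_1,\dots,g_d\in\F_1$ and points $z_1,\dots,z_d$ as in \eqref{eq:env}. Put each index in $I$ independently with probability $1/2$. Call $i$ \emph{visible at $k$} if $g_i(k)>g_j(k)$ for all $j\notin I$.

For each $k$, fix an ordering of the indices by decreasing $g_i(k)$. The visible indices form an initial segment contained in $I$. The probability that at least $L$ indices are visible at $k$ is therefore at most $2^{-L}\le1/(4S)$. Also $\p(|I|\ge d/2)\ge1/2$. So there is a set $I$ with $|I|\ge d/2$ for which fewer than $L$ indices are visible at every point. Define
\[
h_0=\max\Big\{0,\ \max_{j\notin I}g_j,\ \max_{j\in I}\,(g_j-\eta)\Big\},\qquad h_i=\max\{h_0,g_i\}\quad(i\in I).
\]
These functions belong to $\F_1$. For $j\in I$ and $i\ne j$ we have $0\le g_i(z_j)\le g_j(z_j)-\eta$. Hence $h_0(z_j)=g_j(z_j)-\eta$, and \eqref{eq:h1} follows. Finally $0\le h_i-h_0\le\eta$, and $h_i(k)>h_0(k)$ only if $i$ is visible at $k$. This gives \eqref{eq:h2}.
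\end{proof}

\subsubsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(i) Put $\eta=\epsilon/(6T)$. Let $\G$ be a maximal subset of $\F_1$ whose members are more than $\eta$ apart in the supremum norm. Then Assumption~\ref{ass:real} holds with $J=1$, and $\env(\G,\eta)\le d_\F(\eta/4)$. A ball of radius $\eta/2$ contains at most one member of $\G$. By Lemma~\ref{lem:cover} and \eqref{eq:fat},
\[
\log|\G|\le2c_1\,d_\F(\eta/4)\log^2(4S/\eta).
\]
Theorem~\ref{thm:main} now gives the claim.

(ii) Put $\eta=16\epsilon/T$ and apply Lemma~\ref{lem:hard}. Then $|I|\ge d/2\ge4$. For each $\mathbf i=(i_0,\dots,i_{T-1})\in(I\cup\{0\})^T$ define a model with states $\{0,1\}$, initial state $0$, action set $I$, and
\begin{gather*}
K_t(x,j)=z_j,\qquad f_t(x,j)=\frac x2-\frac18-\frac{h_0(z_j)}4,\qquad f_T(x)=\frac x2,\\
\p(X_{t+1}=1\mid k_t=k)=\frac14+\frac{h_{i_t}(k)}2\qquad(k\in\K).
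\end{gather*}
Only the transition law depends on $\mathbf i$. Let $b_t=\frac\eta4\,\#\{s\ge t:i_s\ne0\}$, so that $0\le b_t\le4\epsilon\le1/2$. Backward induction with \eqref{eq:h1} gives
\[
V_t(x)=\frac x2+b_t,\qquad C_t=\frac18+\frac{h_{i_t}}4+b_{t+1}\in\F .
\]
All these models therefore belong to the class under consideration.

We compare them by the change-of-measure argument of \citet{ACFS}. For $q,q'\in[1/4,3/4]$, the Kullback--Leibler divergence between Bernoulli laws with these means is at most $(q-q')^2/(q'(1-q'))\le\frac{16}3(q-q')^2$. Consider one draw at any point $k$. By \eqref{eq:h2}, the divergence of its law under $h_0$ from its law under $h_i$, averaged over $i\in I$, is at most
\begin{equation}\label{eq:kappa}
\kappa:=\frac{4L\eta^2}{3|I|}\le\frac{8L\eta^2}{3d}.
\end{equation}

\emph{Policies.} Let $\rho_t(j)$ be the probability that the returned policy plays $j$ at time $t$. It is a function of that policy and of $i_0,\dots,i_{t-1}$. For $\mathbf i\in I^T$ the policy falls short of the optimum by $\frac\eta4\sum_t(1-\rho_t(i_t))$. It is $\epsilon$-optimal only if $\frac1T\sum_t\rho_t(i_t)\ge3/4$. This happens with probability at least $2/3$, so the expectation of $\frac1T\sum_t\rho_t(i_t)$ is at least $1/2$. Averaging over $\mathbf i\in I^T$, we find a time $t$ and indices $(i_s)_{s\ne t}$ such that
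\[
\frac1{|I|}\sum_{i\in I}\E_i\big[\rho_t(i)\big]\ge\frac12 .
\]
Here $\p_i$ and $\E_i$ refer to the observations and the internal randomness of the scheme when $i_t=i$. The laws $\p_0$ and $\p_i$ differ only through the at most $Q$ draws at time $t$. The chain rule and \eqref{eq:kappa} give $\frac1{|I|}\sum_{i\in I}\KL(\p_0\|\p_i)\le Q\kappa$. By the inequalities of Pinsker and Jensen,
\[
\frac12\le\frac1{|I|}\sum_{i\in I}\E_0\big[\rho_t(i)\big]+\sqrt{\frac{Q\kappa}2}
=\frac1{|I|}+\sqrt{\frac{Q\kappa}2}\le\frac14+\sqrt{\frac{Q\kappa}2}.
\]
Thus $Q\ge1/(8\kappa)\ge3d/(64L\eta^2)$, which is the stated bound.

\emph{Values.} The optimal value is $0$ for $\mathbf i=\mathbf0$ and $4\epsilon$ for every $\mathbf i\in I^T$. Suppose the scheme is accurate within $\epsilon$ with probability at least $2/3$. Then its laws under $\mathbf0$ and under each $\mathbf i\in I^T$ are at total variation distance at least $1/3$. Their divergence is at least $2/9$ by Pinsker's inequality. The average of this divergence over $I^T$ is at most $TQ\kappa$. Hence $Q\ge d/(12TL\eta^2)$.
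\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}\label{app:mono}

\begin{proof}
Since $6T/\epsilon\le n\le7T/\epsilon$, we have $6T\eta\le\epsilon$ and $\epsilon/(14T)\le\eta/2$. Round $h_{t,i}$ to the nearest multiple of $\eta$, with ties rounded up. The result $\tilde h_{t,i}$ is nondecreasing and vanishes at $0$. For each pair $(i,j)$ with $\tilde h_{t,i}(S)\ge j\eta$, put $g_{i,j,\theta}$ in $\G_t^*$, where $\theta=\min\{s:\tilde h_{t,i}(s)\ge j\eta\}$. The maximum of these at most $wn$ functions equals $\max_i\tilde h_{t,i}(s_i(\cdot))$, which is within $\eta$ of $C_t$.

(i) Assumption~\ref{ass:real} holds with $J=wn$ and $|\G|=wnS$. Two step functions with the same $(i,j)$ are pointwise comparable, so they cannot both occur in \eqref{eq:env}. We may therefore take $d=wn$. Theorem~\ref{thm:main} gives the accuracy, with $72T^2w^3n^5\ell\log_2(2wnS)$ paths at most.

For the running time, fix $(t,i,j)$. Up to any moment, the algorithm has evaluated basis functions at time $t$ only at the points $K_t(X_t,a)$ offered on the paths so far, and there are at most $NRM$ of these. Their indices $s_i$ cut the range of $\theta$ into at most $NRM+1$ intervals. Functions $g_{i,j,\theta}$ with $\theta$ in one interval agree at all these points and have the same initial weight. They thus have the same history of weights, flags and promotions. It suffices to store one record per interval, and to split a record when a new point is offered. The quantile \eqref{eq:quant} takes one of $n+1$ values. It and all the other steps are computed by scanning the records and multiplying weights by interval lengths. The policy $\widehat\pi$ is represented by the $M$ lists of records from the selected round. The total work is polynomial in $w$, $n$, $T$, $N$ and $RM$.

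(ii) Assumption~\ref{ass:real} now holds with $J=1$. A maximum of step functions is determined by its smallest threshold, if any, for each pair $(i,j)$. Hence $|\G|\le(S+1)^{wn}$. Consider a configuration \eqref{eq:env} of at least two members of $\G$. Each is positive at its own point, and we replace it by one of its step functions that attains the maximum there. This preserves \eqref{eq:env}, so again we may take $d=wn$. Theorem~\ref{thm:main} gives the accuracy with $O\big(T^2w^2n^4\ell\log(2S)\big)$ paths.
\end{proof}

\end{document}
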